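\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\La}{\mathcal L}
\newcommand{\Net}{\mathcal N}
\newcommand{\Ch}{\mathcal C}
\newcommand{\Zo}{\mathcal B}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\GL}{GL}
\title{Integral Multipliers for ReLU Maxima at Every Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $E_{d,k}$ be the least positive integer $m$ such that
$m\max(0,y_1,\ldots,y_d)$ is computed by a ReLU network with integer
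weights and $k\ge2$ hidden layers. For every prime $p$ and every
$a\ge0$, we prove that the exponent of $p$ in $E_{d,k}$ is at most $a$
if $d\le p^{k+a}-p^a(p-1)^k$, and exceeds $a$ if
$d>p^{k+a}-(p-1)^k$. The two thresholds agree when $a=0$. For $a\ge1$
a gap remains, but for fixed $p$ their ratio tends to one as $k$ grows,
uniformly in $a$. As a consequence, fix a multiplier $m$ and a proper
subring of $\Q$ with least noninvertible prime $p$. The least number of
hidden layers needed over this ring for $m$ times the maximum of $n$
inputs is $\lceil\log_p n\rceil-v_p(m)$ for all $n$ outside a set of
density zero. We also obtain the asymptotics of $\log E_{d,k}$ for fixed
$k$, and show that the least two-layer multiplier for seven inputs is
six. The proofs combine a lattice-point obstruction, a one-moment
criterion for generating the simplex, and an integral dilation identity
for products of simplices. They give no bound on width.
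\end{abstract}

\section{Introduction}

With rational weights, two hidden ReLU layers compute the maximum of any
number of inputs \cite{brunck}. With integer weights, $n$ inputs need
$\lceil\log_2n\rceil$ hidden layers \cite{hhl}. The two statements are
linked by the integer multiplier that appears when the denominators of
a rational network are cleared. How much depth does a given multiplier
save?

Cheng \cite{cheng} determined the least two-layer multiplier for six
inputs and narrowed it to two or six for seven inputs, using integral
cubical chains and machine-checked certificates. We treat every
dimension, every depth at least two, and every prime power. The answer,
up to an error of lower order in the depth, is that each factor $p$ in
the multiplier saves one layer at the prime $p$.

\subsection{Model and principal results}

Put $\sigma(t)=\max(0,t)$, $M_n(x)=\max(x_1,\ldots,x_n)$, and
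$f_d(y)=\max(0,y_1,\ldots,y_d)$. For a ring $S\subseteq\Q$, let
$\Net_0(S)$ consist of the linear forms over $S$, and define
\[
 \Net_{k+1}(S)=\operatorname{span}_S\{\sigma(g):g\in\Net_k(S)\}.
\]
Thus $\Net_k(S)$ is the class of functions computed by bias-free networks
over $S$ with $k$ hidden layers of arbitrary finite widths. These classes
increase with $k$, since $g=\sigma(g)-\sigma(-g)$. Biases do not help for a positively
homogeneous target, and $mM_{d+1}$ is representable exactly when $mf_d$
is \cite[Section 1.1]{cheng}.

For $k\ge2$, the integers $m$ with $mf_d\in\Net_k(\Z)$ form an ideal,
which is nonzero by \cite[Theorem 1]{brunck}. Let $E_{d,k}$ be its positive
generator; the exponent $E_d$ of \cite{cheng} is $E_{d,2}$. Write $v_p$
for the $p$-adic valuation. Clearing denominators gives
\[
 v_p(E_{d,k})\le a\quad\Longleftrightarrow\quad
 p^af_d\in\Net_k(\Z_{(p)}).
\]
This condition passes from $d$ to $d-1$ by setting $y_d=0$. Let
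$D_p(k,a)$ be the supremum of the dimensions in which it holds.

\begin{theorem}[Prime-power multipliers]\label{thm:main}
For every prime $p$, every $k\ge2$, and every $a\ge0$,
\begin{equation}\label{eq:main}
 p^{k+a}-p^a(p-1)^k\ \le\ D_p(k,a)\ \le\ p^{k+a}-(p-1)^k.
\end{equation}
Moreover, $\bigl(p^{k+a}-D_p(k,a)\bigr)/(p-1)^k$ is nonincreasing in $k$.
\end{theorem}

For $a\ge1$ we do not determine $D_p(k,a)$ exactly. The undecided
interval is shorter than $(1-1/p)^kp^{k+a}$, which is enough to
find the optimal depth for almost every number of inputs.

\begin{corollary}[Depth with a fixed multiplier]\label{cor:depth}
Fix a proper subring $S$ of $\Q$, with least noninvertible prime $p$,
and an integer $m\ge1$. For all sufficiently large $n$, the least $k$ with
$mM_n\in\Net_k(S)$ is either
\[
 \lceil\log_pn\rceil-v_p(m)
\]
or one more. The number of $n\le X$ that need one more is
$\Theta(X^{\log_p(p-1)})$ if $p$ is odd, and $O(\log X)$ if $p=2$.
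The constants depend on $p$ and $m$.
\end{corollary}

\begin{corollary}[Least multipliers]\label{cor:multipliers}
Let $k\ge2$. A prime $p$ divides $E_{d,k}$ if and only if
$d>p^k-(p-1)^k$. For fixed $k$ and $d\to\infty$,
\[
 \log E_{d,k}\sim(d/k)^{1/(k-1)}.
\]
For two hidden layers, the prime divisors of $E_d$ are the primes
$p\le d/2$, and
\[
 E_6=6,\qquad E_8=E_9=12,\qquad E_{10}=E_{11}=E_{12}=60.
\]
\end{corollary}

In particular, $M_7$ has no dyadic network with two hidden layers, and the
global kernel class $\theta_\infty$ of \cite[Section 6]{cheng} is nonzero.

The construction has two parts. Theorem~\ref{thm:generation} shows that
one need not represent the simplex itself: it suffices to represent any
unimodularly triangulated polytope with a nonzero value of one specified
moment modulo $p$. Proposition~\ref{prop:dilation} shows that, for this
purpose, the multiplier $p^a$ turns a cone over a product of simplices of
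dimension at most $p^a$ into a two-layer function, however many factors
the product has. Suitable cones of this kind have a nonzero moment.

\subsection{Comparison with earlier bounds}

The volume arguments of Haase--Hertrich--Loho \cite{hhl} and
Averkov--Hojny--Merkert \cite{ahm} give $D_p(k,0)<p^k$. They detect
whether $p$ divides a multiplier, but not its exponent. Our obstruction
keeps their use of $p$th powers in characteristic $p$ and replaces volume
by the lattice-point generating function.

In the other direction, Tallavarjula and Rastegar introduced $E_d$ and
proved $E_d\mid d!$; see \cite[Section 1.1]{cheng}. The explicit identities of
Brunck et al.\ \cite{brunck} and Zimmermann \cite{zimmermann} also divide
by a factorial. Brunck et al.\ observe that the primes up to about
$\sqrt d$ are unavoidable. Corollary~\ref{cor:multipliers} replaces the
resulting range for $\log E_d$, between orders $\sqrt d$ and $d\log d$, by
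$\log E_d\sim d/2$. Bakaev et al.\ \cite{bakaev} compute $M_n$ over
$\Z[1/2]$ with $k$ hidden layers for $n\le3^{k-1}+2$. For $k\ge2$ the exact
range is $n\le3^k-2^k+1$. The computed results $E_5=2$ and $E_6\mid6$
of \cite{cheng} also follow from \eqref{eq:main}.

We use the coning and dilation of cubical chains from \cite{brunck}, in
the integral form developed in \cite{cheng}. The removal of
lower-dimensional remainders follows \cite{zimmermann,witnessing,cheng}.
The argument with ideals in Lemma~\ref{lem:closed} is modeled on
Putman and Snowden's proof that the Steinberg representation is
irreducible \cite{ps}.

\subsection{Organization and verification}

Section~\ref{sec:prelim} sets up support functions and chains.
Section~\ref{sec:obstruction} proves the upper bound in \eqref{eq:main}.
Sections~\ref{sec:generation} and~\ref{sec:dilation} establish the two
parts of the construction, and Section~\ref{sec:proofs} combines them.
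No computer calculation is used. The classical results that we need are
stated where they are applied.

\section{Support functions and integral polyhedral chains}\label{sec:prelim}

From now on $p$ is fixed, $R=\Z_{(p)}$, and $\Net_k=\Net_k(R)$.

\subsection{The top quotient}

Let $h_P$ denote the support function of a polytope $P$. Let
$\mathcal V_d$ be the $R$-span of the $h_P$ for polytopes with vertices in $R^d$.
Its elements have the form $h_P-h_Q$, and
$\sigma(h_P-h_Q)=h_{\conv(P\cup Q)}-h_Q$. Hence
$\Net_k\subseteq\mathcal V_d$. Let $\La_j$ be the real span of the support
functions of all polytopes of dimension at most $j$, and put
\[
 W_d=\mathcal V_d/(\mathcal V_d\cap\La_{d-1}).
\]
This $R$-module is torsion-free. Write $\overline\Net_k$ for the image
of $\Net_k$ in $W_d$.

\begin{lemma}[The top class suffices]\label{lem:top}
Let $k,d\ge1$ and $m\in R$. If $mf_d\in\Net_k+\La_{d-1}$, then
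$mf_d\in\Net_k$.
\end{lemma}

\begin{proof}
Let $T_uF(y)$ be the one-sided derivative of $F$ at $u$ in direction
$y$. Then $T_uh_P$ is the support function of the face exposed by $u$.
Also $T_u\sigma(g)$ is one of $0$, $T_ug$, and $\sigma(T_ug)$, so $T_u$
preserves $\Net_k$.

We use induction on $d$, the case $d=1$ being trivial. Choose
$g\in\Net_k$ with $F=mf_d-g\in\La_{d-1}$. The operator
$T_{-e_d}-T_{e_d}$ maps $\La_{d-1}$ into $\La_{d-2}$ and sends $f_d$ to
$f_{d-1}-y_d$. Apply it to $F$ and set $y_d=0$. Induction gives
$mf_{d-1}\in\Net_k$, and hence $T_uF\in\Net_k$ for every $u\ne0$.

Write $F$ as a real combination of support functions of
lower-dimensional polytopes. If the largest dimension is $j\ge1$, choose
$u\ne0$ orthogonal to exactly one of the $j$-dimensional direction
spaces that occur. The function $F-T_uF$ has a presentation with fewer
such spaces. It is congruent to $F$ modulo $\Net_k$, and all its
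derivatives $T_{u'}$ with $u'\ne0$ still lie in $\Net_k$. Repeating this
step leaves a linear function in $\mathcal V_d$, which lies in $\Net_0$.
Thus $F\in\Net_k$.
\end{proof}

\subsection{Chains and coning}

Let $\Ch_q$ be the $R$-module generated by oriented $q$-polytopes with
vertices in $R^d$. Two chains are equal when their multiplicities agree
almost everywhere on each affine $q$-plane. The complex $(\Ch,\partial)$
is torsion-free and is spanned by simplices. The oriented Minkowski
sum, taken to be zero when degenerate, makes it a graded-commutative
differential algebra. Multiplication by a point $[v]$ is translation.
Dilation by $p$ is an endomorphism $\psi$ of this algebra. Let
$\Zo\subseteq\Ch$ be the subalgebra generated by points and segments. It
is spanned by parallelepipeds and is stable under $\partial$ and $\psi$.

For $q\ge1$, a $q$-chain $x$ lying in one $q$-plane is the cone over its
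boundary from any point of $R^d$ in that plane. For such $x$,
\begin{equation}\label{eq:injective}
 \partial x=0\ \Longrightarrow\ x=0,\qquad
 \partial x\in p^t\Ch\ \Longrightarrow\ x\in p^t\Ch.
\end{equation}

Let $s$ be the cone from the origin. Call a chain \emph{central} if it is
a combination of polytopes whose affine hulls contain the origin. Products of
central chains are central. For every $y$, the chain $y-\partial sy$ is
central: it equals $s\partial y$ in positive degree and a multiple of
$[0]$ in degree zero.

Assume $d\ge2$. By the valuation property of support functions
\cite[Lemma 2 and Corollary 16]{brunck}, sending a positively oriented
polytope $P$ to $h_P$ defines a surjection $\pi:\Ch_d\to W_d$. Put
$\rho=\pi s:\Ch_{d-1}\to W_d$. We use four properties:
\begin{equation}\label{eq:rho}
 \rho\psi=p\rho,\qquad \rho(\text{central chain})=0,\qquad
 \rho\,\partial(xx')=0,\qquad \rho\Zo_{d-1}\subseteq\overline\Net_2.
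\end{equation}
In the third, $x$ and $x'$ have positive degrees with sum $d$. It holds
because $s\partial$ is the identity on $\Ch_d$ and $h_{P+Q}=h_P+h_Q$.
The fourth holds because the cone over $P$ has support function
$\sigma(h_P)$.

\section{A lattice-point obstruction}\label{sec:obstruction}

Write $H_j$ for the complete homogeneous symmetric polynomial of degree $j$.

\begin{proposition}\label{prop:obstruction}
If $mf_d\in\Net_k(\Z)$, with $m,d\ge1$ and $a=v_p(m)$, then
$d\le p^{k+a}-(p-1)^k$.
\end{proposition}

\begin{proof}
Put $N=p^{k+a}$. It suffices to treat $d\le N$, because the assertion
excludes $d=N$ and hence, by restriction, every larger $d$.
Choose a complete unimodular fan on whose cones $f_d$ and all neurons of
the network are linear. Put $A=\F_p[z_1^{\pm1},\ldots,z_d^{\pm1}]$ and
$I=(z_1-1,\ldots,z_d-1)$. A continuous function $g$ that is an integral
linear form on each maximal cone $C$ defines an element
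$e^g=(z^{\nabla g|_C})_C$ of $\prod_CA$. These elements span an
$A$-algebra $\Pi$.

Let $t_{C,1},\ldots,t_{C,d}$ be the basis dual to the generators of $C$, and
put
\[
 \chi(\xi)=\sum_C\frac{\xi_C}{\prod_i(1-z^{-t_{C,i}})}.
\]
By localization on the smooth complete toric variety of the fan, $\chi(e^g)$ is
a Laurent polynomial. If $g=h_P$, it equals $\sum_{v\in P\cap\Z^d}z^v$
\cite{brion}. These identities hold over $\Z$ and reduce modulo $p$.
Thus $\chi:\Pi\to A$ is $A$-linear.

We claim that every integer combination $g$ of the neurons in layer $j$
satisfies
\begin{equation}\label{eq:frobenius}
 e^{p^jg}\equiv1\pmod{I^{(p-1)^j}\Pi}.
\end{equation}
For $j=0$ the function $g$ is linear, and the claim is clear. The functions
satisfying \eqref{eq:frobenius} form a group, so it suffices to pass from
$g$ to $\sigma(g)$. On each cone $\sigma(g)$ equals $0$ or $g$. Therefore
\[
 e^{p^{j+1}\sigma(g)}-1=(e^{\sigma(g)}-1)^{p^{j+1}}
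 =(e^{\sigma(g)}-1)(e^g-1)^{p^{j+1}-1}.
\]
The right side is a multiple of $(e^{p^jg}-1)^{p-1}$, proving the claim.

Put $Z=e^{f_d}$ and $z_0=1$. Since $\prod_{i=0}^d(Z-z_i)=0$, the element
$Z-1$ is nilpotent modulo every power of $I\Pi$. Write $m=p^am'$. Then
$1+Z+\cdots+Z^{m'-1}$ is a unit modulo every such power, and
\eqref{eq:frobenius} for $g=mf_d$ gives
$(Z-1)^N\in I^{(p-1)^k}\Pi$.

For $t\ge0$, counting the points of the dilated simplex gives
\[
 \chi(Z^t)=H_t(z_0,\ldots,z_d)
 =\sum_i\frac{z_i^{t+d}}{\prod_{l\ne i}(z_i-z_l)}.
\]
The outer expressions satisfy the same invertible linear recurrence, so
they agree for all $t\in\Z$. Hence $Q\mapsto\chi(Z^{-d}Q(Z))$ is the divided
difference of the polynomial $Q$ at $z_0,\ldots,z_d$. It follows that
\[
 H_{N-d}(z_1-1,\ldots,z_d-1)=\chi\bigl(Z^{-d}(Z-1)^N\bigr)\in I^{(p-1)^k}.
\]
The left side is a nonzero form of degree $N-d$ in the $z_i-1$.
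Thus $N-d\ge(p-1)^k$.
\end{proof}

\section{One moment detects the simplex}\label{sec:generation}

\subsection{Moments and the generation theorem}

For $x\in\Ch_d$, define forms $\mu_N(x)$ of degree $N-d$ in $y$ by
\begin{equation}\label{eq:moment}
 \int_xe^{\langle y,z\rangle}\,dz=\sum_{N\ge d}\frac{\mu_N(x)}{N!}.
\end{equation}
For an ordered simplex $\tau=(P_0,\ldots,P_d)$, the Hermite--Genocchi
formula gives
\begin{equation}\label{eq:simplex-moment}
 \mu_N(\tau)=\det(P_1-P_0,\ldots,P_d-P_0)\,
 H_{N-d}(\langle y,P_0\rangle,\ldots,\langle y,P_d\rangle).
\end{equation}
This is an integer polynomial in the vertices, so it makes sense over
any field. Write $\bar\mu_N$ for its reduction modulo
$(p,y_1^p,\ldots,y_d^p)$.

Let $G=R^d\rtimes\GL_d(R)$ and $\Delta=(0,e_1,\ldots,e_d)$. The
simplices $g\Delta$ with $g\in G$ are called \emph{unimodular}.

\begin{theorem}[Generation]\label{thm:generation}
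Let $d\ge2$, and let $N$ be the least power of $p$ with $N\ge d$. Let
$M\subseteq W_d$ be a $\GL_d(R)$-stable submodule containing $pW_d$.
Suppose that $\pi(x)\in M$ for an integer combination $x$ of unimodular
simplices with $\bar\mu_N(x)\ne0$. Then $\pi(\Delta)\in M$.
\end{theorem}

We show that a counterexample would produce a simple representation of
$\GL_d(\F_p)$, and that this representation must be given by $\bar\mu_N$.

\subsection{Passing to a finite quotient}

View $G$ inside $\GL_{d+1}(R)$, with indices $0,\ldots,d$ and translations
in column zero. Let $G_n$ be the kernel of reduction modulo $p^n$. Let $U$
be the lower unitriangular subgroup of $G_1$, and put $U_n=U\cap G_n$.
For an integer $m\equiv1\pmod p$, conjugation by
$\operatorname{diag}(1,m,\ldots,m^d)$ is an automorphism $\theta_m$ of $U$.
It multiplies the entry $(i,j)$ by $m^{i-j}$.

We use two known results. The completed $\F_p$-group algebra of a compact
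$p$-adic analytic group is Noetherian \cite[V.2.2.4]{lazard}. A finitely
generated abelian-by-nilpotent group has a residually nilpotent subgroup
of finite index \cite{segal}.

\begin{lemma}[Stable ideals are closed]\label{lem:closed}
Let $\mathfrak a$ be a left ideal of $\F_p[U]$ with
$\theta_m\mathfrak a=\mathfrak a$ for all $m\equiv1\pmod p$. Let $J_n$ be
the kernel of $\F_p[U]\to\F_p[U/U_n]$. Then
$\bigcap_n(\mathfrak a+J_n)=\mathfrak a$.
\end{lemma}

\begin{proof}
Let $x$ lie in the intersection. Since $\varprojlim\F_p[U/U_n]$ is
Noetherian, one finite subset of $\mathfrak a$ generates the image of
$\mathfrak a$ modulo every $J_n$. For a suitable positive integer $b$
prime to $p$, this subset and $x$ are supported on
\[
 V=\{u\in U:u_{ij}\in pb^{j-i}\Z\text{ for }i>j\}.
\]
The nilpotent group $V$ is generated by finitely many elementary
matrices. It surjects onto each $U/U_n$ and satisfies
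$\theta_mV\subseteq V$. Put $\mathfrak b=\mathfrak a\cap\F_p[V]$, and let
$I$ be the augmentation ideal of $\F_p[V]$. The group $V\cap U_n$ is
generated by $p^{n-1}$th powers of elements of $V$, so
$J_n\cap\F_p[V]\subseteq I^{p^{n-1}}$. Consequently
\begin{equation}\label{eq:closure}
 x\in\mathfrak b+I^l\qquad\text{for all }l.
\end{equation}

Put $Q=\F_p[V]/\mathfrak b$. The group $Q\rtimes V$ has a residually
nilpotent normal subgroup $\Gamma$ of finite index. Put $V'=V\cap\Gamma$,
and let $I'$ be the kernel of $\F_p[V]\to\F_p[V/V']$. Then $I'^{\,l}Q$ lies
in the $l$th term of the lower central series of $\Gamma$. Hence
$\bigcap_l(\mathfrak b+I'^{\,l})=\mathfrak b$.

Choose $m\equiv1\pmod p$ divisible by the part of $|V/V'|$ prime to $p$.
The group $\theta_mV$ is generated by $m$th powers of elements of $V$, so its image in the
finite nilpotent group $V/V'$ is a $p$-group. Some power of $\theta_mI$
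therefore lies in $I'$. Applying $\theta_m$ to \eqref{eq:closure} gives
$\theta_mx\in\mathfrak b$. Thus $x\in\mathfrak a$.
\end{proof}

\begin{lemma}[Finite quotients]\label{lem:finite}
Let $K$ be a $G$-submodule of $\Ch_d/p\Ch_d$, and let $x\notin K$. There
is a finite quotient of $(\Ch_d/p\Ch_d)/K$ in which $x$ is nonzero and on
which some $G_n$ acts trivially.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of complete rational affine flags whose point
lies in $R^d$. Given a flag and a $d$-chain, take the component of the boundary in
the hyperplane of the flag, and continue down to its point. This
defines a $G$-map $\Ch_d/p\Ch_d\to\F_p[\Omega]$, which is injective by
\eqref{eq:injective}. We regard $K$ and $x$ as lying in $\F_p[\Omega]$.

The group $G$ is transitive on $\Omega$, so $G_1$ has finitely many
orbits, all translates of the orbit of the standard flag. By Gaussian
elimination, $U$ acts simply transitively on that orbit. The diagonal
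matrices above lie in $G_1$ and fix the standard flag. Thus
Lemma~\ref{lem:closed} applies to every $G_1$-submodule of $\F_p[O]$, for
each orbit $O$. Under this identification $J_n$ is the $G_1$-submodule
$J_n(O)$ spanned by the elements $g\omega-\omega$ with $g\in G_n$ and $\omega\in O$.

Suppose $x\in K+J_n(O)$ for all $n$. Then $x$ is congruent modulo $K$ to
some $x'\in\F_p[O]$, and $x'\in(K\cap\F_p[O])+J_n(O)$ for all $n$.
Lemma~\ref{lem:closed} gives $x'\in K$, a contradiction. We may therefore enlarge $K$ by some
$J_n(O)$ and still exclude $x$. This step needs only $G_1$-stability, so
it can be repeated for each orbit. For large $n$ we obtain
$x\notin K+\sum_OJ_n(O)$. The latter is a $G$-submodule of finite
codimension, and $G_n$ acts trivially on the quotient.
\end{proof}

\subsection{Triangular cocycles}

Let $\F$ be an algebraic closure of $\F_p$. A \emph{cocycle} on $\F^e$ is
a polynomial function of ordered $e$-simplices whose linear extension
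vanishes on degenerate simplices and on boundaries of ordered
$(e+1)$-simplices. An invertible affine map is \emph{triangular} if its
linear part is lower triangular.

\begin{lemma}[Uniqueness and divisibility]\label{lem:cocycle}
Let $\lambda_1,\ldots,\lambda_d$ be positive integers. The cocycles on
$\F^d$ satisfying
\[
 c(b\tau)=\Bigl(\prod_ib_{ii}^{\lambda_i}\Bigr)c(\tau)
 \qquad\text{for every triangular }b
\]
form a space of dimension at most one. If this space is nonzero, then
$p\mid\lambda_e+\cdots+\lambda_d$ whenever $\lambda_e>1$.
\end{lemma}

\begin{proof}
For a simplex $F$ in $\F^{e-1}$ and an affine function $u$, let $w_uF$
be the standard simplicial prism in $\F^e$ between the graphs of $0$ and
$u$ over $F$. Let $g_u$ be the shear that adds $u$ to the last coordinate
$z_e$. For any cocycle $\kappa$ on $\F^e$, the following hold.

(i) The function $F\mapsto\kappa(w_uF)$ is a cocycle on $\F^{e-1}$. This
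follows from the prism homotopy formula, since simplices in a graph are
degenerate.

(ii) If all these functions vanish, then $\kappa=0$. Indeed, the homotopy
formula for the projection to $z_e=0$ expresses the value on a simplex as a
signed sum of values on prisms under its facets. Each of these prisms is
degenerate or has the form $w_uF$.

(iii) $\kappa(w_{u+u'}F)=\kappa(w_uF)+\kappa(g_uw_{u'}F)$. The operators
$w_{u+u'}$ and $w_u+g_uw_{u'}$ are homotopies between the same chain maps.
On each face $F'$ of $F$ they take values in the acyclic complex of all
ordered simplices in $\operatorname{aff}(F')\times\F$. By acyclic carriers,
their difference on $F$ is a boundary plus degenerate chains over the
facets of $F$.

Put $n_e=\lambda_{e+1}+\cdots+\lambda_d$. Starting from
$c_d(\tau;\ell)=c(\tau)$, define functions of a simplex and an affine
function by
\[
 c_{e-1}(F;u)=c_e(w_uF;z_e).
\]
We check by descending induction that $c_e$ is a polynomial, a cocycle
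in $\tau$, and homogeneous of degree $n_e$ in $\ell$, with
\[
 c_e(b\tau;\ell)=\Bigl(\prod_{i\le e}b_{ii}^{\lambda_i}\Bigr)
 c_e(\tau;\ell\circ b)
\]
for triangular $b$. The cocycle property passes to $c_{e-1}$ by (i),
equivariance by acting on the first $e-1$ coordinates, and homogeneity by
scaling $z_e$. By (iii),
\begin{equation}\label{eq:difference}
 c_e(w_{u'}F;z_e+u)=c_{e-1}(F;u+u')-c_{e-1}(F;u).
\end{equation}
The multiples of the functions $z_e+u$ are Zariski dense among affine
functions. Hence (ii) shows that $c_{e-1}=0$ implies $c_e=0$. The linear
map $c\mapsto c_0$ is thus injective, and $c_0$ is a form of degree $n_0$
in one variable. This proves the first assertion.

The left side of \eqref{eq:difference} has degree at most $n_e$ in $u$.
The part of the right side that is linear in $u'$ has degree
$n_e+\lambda_e-1$ in $u$. If $\lambda_e>1$, this part vanishes, so all
partial derivatives of $c_{e-1}(F;\cdot)$ vanish. Euler's identity gives
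$n_{e-1}c_{e-1}=0$, proving the second assertion.
\end{proof}

\subsection{Identification of the simple quotient}

For a partition $\lambda$ with $d$ nonzero parts, let $L_\lambda$ be the
simple strict polynomial functor of highest weight $\lambda$
\cite{green}. Its value on $\F^n$ is zero for $n<d$ and is the simple
$\GL_n(\F)$-module of that weight for $n\ge d$. By Steinberg's restriction
theorem \cite{steinberg}, every simple $\F[\GL_d(\F_p)]$-module is
$L_\lambda(\F^d)$ for a weight with
\begin{equation}\label{eq:restricted}
 0\le\lambda_i-\lambda_{i+1}\le p-1\quad(i<d),\qquad1\le\lambda_d\le p-1,
\end{equation}
and for such a weight $L_\lambda(\F^{d+1})$ is simple under
$\GL_{d+1}(\F_p)$. We also use the simplicity under $\GL_d(\F)$ of each
nonzero homogeneous component of $\F[y]/(y_1^p,\ldots,y_d^p)$ \cite{doty}.

\begin{proof}[Proof of Theorem~\ref{thm:generation}]
Suppose $\pi(\Delta)\notin M$. The kernel of $\Ch_d/p\Ch_d\to W_d/M$ is
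$G$-stable, and translations act trivially on the quotient. Apply
Lemma~\ref{lem:finite} to $\Delta$. Take the submodule that $\Delta$
generates in the resulting finite module, extend scalars to $\F$, and pass
to a simple quotient. The normal $p$-subgroup $G_1/G_n$ acts trivially on it. The
quotient is therefore $L_\lambda(\F^d)$, with $\lambda$ as in
\eqref{eq:restricted}. Let $\xi\ne0$ be the image of $\Delta$, and let
$\eta$ be the coordinate of highest weight. Define
\[
 c(P_0,\ldots,P_d)=\eta\bigl(L_\lambda(X)\xi\bigr),\qquad
 X=(P_1-P_0,\ldots,P_d-P_0).
\]
This is a nonzero polynomial. It vanishes on degenerate simplices and
transforms under triangular maps with weight $\lambda$.

\emph{The function $c$ is a cocycle.} Consider $d+2$ points that affinely span
$\F_p^d$. Lift the coefficients of their affine dependence to $R$, with sum
zero and with zero coefficients lifted to zero. Then lift the points so
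that this dependence holds. Each facet of the lifted $(d+1)$-simplex is
unimodular or degenerate, and the alternating sum of the facets is zero in $\Ch_d$.
Let $\delta_i:\Z^d\to\Z^{d+1}$ be the linear parts of the standard facet
maps, and put
$\beta=\sum_i(-1)^iL_\lambda(\delta_i)\xi$. We have shown that
$L_\lambda(X)\beta=0$ for every $X:\F_p^{d+1}\to\F_p^d$ of rank $d$.
The common kernel of these maps is a proper $\GL_{d+1}(\F_p)$-submodule of
$L_\lambda(\F^{d+1})$, so it is zero. Thus $\beta=0$, and $c$ vanishes on
all boundaries over $\F$.

\emph{The function $c$ is a moment.} Lemma~\ref{lem:cocycle} and
\eqref{eq:restricted} force $\lambda_d=1$. The last part greater than one, if there is one,
is at most $p$. All parts before it are multiples of $p$, and
\eqref{eq:restricted} forces them to equal $p$. Thus
\[
 \lambda=(p,\ldots,p,r,1,\ldots,1),\qquad1\le r\le p,
\]
where the initial string may be empty. Put $N'=\sum_i\lambda_i$. Either
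$N'=d$, or $p\mid N'$ by the same lemma.

Let $c^*$ be the coefficient of $\prod_iy_i^{\lambda_i-1}$ in
$\bar\mu_{N'}$. It is a cocycle, because the boundary relation for the
integer polynomial \eqref{eq:simplex-moment} holds over $\Q$ by
\eqref{eq:moment}. The chosen monomial is lexicographically largest among
those of its degree with all exponents below $p$. Hence $c^*$ has weight
$\lambda$ under lower triangular linear maps. It is translation invariant,
because
\[
 \mu_{N'}(\tau+v)=\sum_{i=0}^{N'-d}\binom{N'}i\langle y,v\rangle^i
 \mu_{N'-i}(\tau),
\]
and every term with $i>0$ reduces to zero when $p\mid N'$. Since
$c^*(\Delta)=1$, Lemma~\ref{lem:cocycle} shows that $c$ is a nonzero
multiple of $c^*$.

\emph{Its order is $N$.} For $0<e<d$, take the product of the standard
simplices on the first $e$ and last $d-e$ coordinates. It is a sum of
unimodular simplices and is killed by $\pi$, hence by $c^*$. Factoring the
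integral \eqref{eq:moment} gives
\[
 \binom{N'}{\lambda_1+\cdots+\lambda_e}\equiv0\pmod p.
\]
If $N'=d$, the lower entry takes every value strictly between $0$ and
$N'$. If $p\mid N'$, it takes every such value divisible by $p$. In both
cases Lucas's theorem shows that $N'$ is a power of $p$. Since
$d\le N'<pd$, we have $N'=N$.

Finally, $x$ maps to zero in $L_\lambda(\F^d)$. Hence $c^*$ vanishes on every
$\GL_d(\F)$-translate of the reduction of $x$. Simplicity of the truncated
symmetric power gives $\bar\mu_N(x)=0$, a contradiction.
\end{proof}

\section{Dilation of products of simplices}\label{sec:dilation}

\subsection{Compatible cubical approximations}

\begin{lemma}[Dilated simplices]\label{lem:dilate}
Let $a\ge1$, and let $X$ be a simplex with vertices in $R^d$ and
$\dim X\le p^a$. For $n\ge a$, put $t=n-a+1$. For each face $F$ of $X$ there are
chains $b_n(F)\in\Zo$ and $c_n(F)\in\Ch$, of degree $\dim F$ and lying in the affine
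hull of $p^nF$, such that $c_n$ vanishes on vertices and
\begin{gather}
 \psi^nF=b_n(F)+p^tc_n(F),\qquad
 \partial c_n(F)-c_n(\partial F)\in\Zo,\label{eq:approx}\\
 b_{n+1}(F)-\psi b_n(F)\in p^t\Zo.\label{eq:compatible}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Gamma_F$ be the group generated by the edge vectors of $F$. Let $K_F$
be the Koszul algebra over $\Z[\Gamma_F]$ with one exterior generator
$\epsilon_u$ for each edge vector $u$, and $\partial\epsilon_u=[u]-1$.
Translate its base points by $p^n$ times a vertex of $F$ to obtain a free
rank-one $K_F$-module $C_n(F)$, independent of the vertex chosen. Sending $\epsilon_u$ to the segment
$[0,u]$ gives a chain map $C_n(F)\to\Zo$, which we call realization.

Let $J$ be the ideal generated by all $[\gamma]-1$ and all $\epsilon_u$.
Put $e=p^a$ and $C'_n(F)=J^eC_n(F)$. These complexes increase with $F$. As
in \cite[Lemma 2.1]{cheng}, take the edges at one vertex as a lattice basis,
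and replace each other generator by a closed triangle. This gives
$K_F=K^0\otimes\bigwedge Z$, where $K^0$ is the Koszul algebra on the
basis and $Z$ is free abelian with zero differential. If $J_0$ is the
corresponding ideal of $K^0$, then
\[
 J^e=\bigoplus_qJ_0^{\max(e-q,0)}\otimes\textstyle\bigwedge^qZ.
\]
The complex $J_0$ is acyclic, and so is each homogeneous Koszul complex
$J_0^i/J_0^{i+1}$ with $i\ge1$. Hence all positive powers of $J_0$ are acyclic.
It follows that $C'_n(F)$ has free homology, which vanishes in degrees
below $e$. Thus every cycle of $C'_n(F)/p^t$ lifts to an integral cycle,
and is a boundary if its degree is below $e$. The quotient
$C_n(F)/C'_n(F)$ is also free abelian, so divisibility by $p^t$ has the same
meaning in both complexes.

Set $\beta_n(v)=[p^nv]$ on vertices. For $0<i<e$ we have
$p^t\mid\binom{p^n}i$. Therefore, if $F$ is an edge,
$\beta_n(\partial F)$ lies in $C'_n(F)$ modulo $p^t$. By induction on
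$1\le\dim F\le e$, the vanishing of homology supplies
$\beta_n(F)\in C'_n(F)$ with
\[
 \partial\beta_n(F)\equiv\beta_n(\partial F)\pmod{p^t}.
\]
Let $b_n(F)$ be its realization. Induction using \eqref{eq:injective} gives
$\psi^nF\equiv b_n(F)\pmod{p^t\Ch}$. This defines $c_n(F)$, and division
of the displayed congruence by $p^t$ proves \eqref{eq:approx}.

Dilation followed by subdivision is the multiplicative chain map
\[
 S[\gamma]=[p\gamma],\qquad
 S\epsilon_u=(1+[u]+\cdots+[(p-1)u])\epsilon_u.
\]
It realizes $\psi$ and sends $C'_n(F)$ into $C'_{n+1}(F)$. Thus
$\delta=\beta_{n+1}-S\beta_n$ is a chain map modulo $p^t$ into
$C'_{n+1}$, and it vanishes on vertices. For $\dim F<e$, choose inductively
$\kappa(F)\in C'_{n+1}(F)$, zero on vertices, with
$\partial\kappa(F)\equiv\delta(F)-\kappa(\partial F)\pmod{p^t}$.

Now let $1\le q=\dim F\le e$. The chain $\delta(F)-\kappa(\partial F)$ is
congruent modulo $p^t$ to an integral $q$-cycle. That cycle realizes to zero by
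\eqref{eq:injective}. The chain $\kappa(\partial F)$ also realizes to zero,
since it consists of $q$-chains in $(q-1)$-planes. This proves
\eqref{eq:compatible}.
\end{proof}

\subsection{Coning a product}

\begin{proposition}[A multiplier depending only on the factors]\label{prop:dilation}
Let $a\ge0$ and $d\ge2$. Let $Y=[\gamma]X_1\cdots X_l\in\Ch_{d-1}$, where
each $X_i$ is a simplex of dimension at most $p^a$. Then
\[
 p^a\rho Y\in\overline\Net_2+p^{a+1}W_d.
\]
\end{proposition}

\begin{proof}
If $a=0$, then $Y\in\Zo$. Let $a\ge1$, and put
$b_n=[p^n\gamma]\prod_ib_n(X_i)\in\Zo$. By \eqref{eq:compatible},
$b_{n+1}-\psi b_n\in p^{n-a+1}\Zo$. Induction from $n=a$, using
\eqref{eq:rho}, gives
\[
 \rho b_n\in p^{n-a}\overline\Net_2.
\]
Fix $n$ so large that $t=n-a+1\ge a$ and
\begin{equation}\label{eq:large}
 \psi^n\Ch\subseteq\Zo+p^a\Ch.
\end{equation}
This is possible by Lemma~\ref{lem:dilate}, applied with an exponent $a'$
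such that $p^{a'}\ge d$. Write $\psi^nY=b_n+p^tc$. Apply $\rho$ and divide
by $p^{n-a}$ in the torsion-free module $W_d$. The result is
\[
 p^a\rho Y\in\overline\Net_2+p\,\rho c.
\]
It remains to show that $\rho c$ lies in $M=\overline\Net_2+p^aW_d$.

Expanding the product shows that, modulo $p^t$, the chain $c$ is a signed sum of
terms $c_n(X_i)\,\psi^ny_i$, where $y_i$ is $Y$ with the $i$th factor
omitted. We prove more generally that
\[
 \rho\bigl(c_n(F)\,\psi^ny\bigr)\in M
\]
for every face $F$ of an $X_i$ and every $y\in\Ch_{d-1-\dim F}$. We use
induction on $\dim F$. For a vertex the chain is zero.

Otherwise choose a vertex $v$ of $F$, and put $c'=[-p^nv]c_n(F)$ and
$x=\psi^ns([v]y)$. Both have positive degree, and $c'$ is central. Also
$\psi^n([v]y)-\partial x$ is central. By \eqref{eq:rho},
\[
 \rho\bigl(c_n(F)\,\psi^ny\bigr)=\rho(c'\,\partial x)
 =\pm\rho(\partial c'\cdot x)
 =\pm\rho\bigl(\partial c_n(F)\,\psi^ny'\bigr),
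 \qquad y'=[-v]s([v]y).
\]
By \eqref{eq:approx}, $\partial c_n(F)$ is the sum of $c_n(\partial F)$
and a chain in $\Zo$. The first contributes an element of $M$ by
induction, and the second does so by \eqref{eq:large}.
\end{proof}

\section{Integral representations at every depth}\label{sec:proofs}

\subsection{A cone with nonzero moment}

Let $i\ge1$, let $p^{i-1}\le r\le p^i$, and put $d=p^i+(p-1)r$. Take
$p-1$ standard simplices of each of the dimensions $1,p,\ldots,p^{i-1}$, and
$p-1$ further ones of dimension $r$. Their dimensions sum to $d-1$. Place
them on disjoint blocks of the coordinates $2,\ldots,d$. Let $Y_{i,r}$ be
their product, translated by $e_1$. Every factor has dimension at most $r$.

\begin{lemma}\label{lem:seed}
Let $k\ge2$ and $a\ge0$. If $p^a\rho Y_{i,r}\in\overline\Net_k+p^{a+1}W_d$,
then $D_p(k,a)\ge p^i+(p-1)r$.
\end{lemma}

\begin{proof}
The least power of $p$ that is at least $d$ is $N=p^{i+1}$. The staircase
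triangulation writes $x=sY_{i,r}$ as a sum of unimodular simplices.
Integrating a form of degree $N-d$ over a cone of height one gives $1/N$
times its integral over the base. Let $d_j$ be the dimensions of the factors,
and let $y^{(j)}$ be their blocks of variables. Then \eqref{eq:moment} gives
\[
 \mu_N(x)\big|_{y_1=0}
 =\pm\sum_{\sum_jN_j=N-1}\frac{(N-1)!}{\prod_jN_j!}
 \prod_jH_{N_j-d_j}(y^{(j)}).
\]
Different summands have different multidegrees. Take $N_j=p^i$ for the last
$p-1$ factors and $N_j=d_j$ for the others. These numbers add to $N-1$
without carries in base $p$, so the multinomial coefficient is prime to
$p$. Since $p^i-r\le(p-1)r$, the polynomial $H_{p^i-r}$ in $r$ variables
contains a monomial with all exponents below $p$. Hence
$\bar\mu_N(x)\ne0$.

Put $M_0=\{w\in W_d:p^aw\in\overline\Net_k\}$ and $M=M_0+pW_d$. Both are
stable under all nonsingular matrices over $R$. The hypothesis says that
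$\pi(x)\in M$, so $\pi(\Delta)\in M$ by Theorem~\ref{thm:generation}. Thus
$M$ contains the class of every simplex, and $W_d=M_0+pW_d$. By iteration,
$W_d=M_0+p^nW_d$ for every $n$. For $n\ge v_p(E_{d,2})$ we have
$p^nW_d\subseteq\overline\Net_2\subseteq M_0$. Therefore $M_0=W_d$, and
Lemma~\ref{lem:top} gives $p^af_d\in\Net_k$.
\end{proof}

\subsection{Proofs of the principal results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:obstruction}. For the lower
bound, apply Proposition~\ref{prop:dilation} and Lemma~\ref{lem:seed} with
$i=a+1$ and $r=p^a$. They give
\[
 D_p(2,a)\ge p^{a+1}+(p-1)p^a=p^{a+2}-p^a(p-1)^2.
\]
Suppose \eqref{eq:main} holds at depth $k$. Put $r=D_p(k,a)$ and $i=k+a$.
Since $p^k-(p-1)^k\ge p^{k-1}$, we have $p^{i-1}\le r\le p^i$. The support
function $h$ of $Y_{i,r}$ is a linear form plus a sum of functions $f_e$
with $e\le r$. Thus $p^ah\in\Net_k$, and
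$p^a\sigma(h)=\sigma(p^ah)\in\Net_{k+1}$. Lemma~\ref{lem:seed} gives
$D_p(k+1,a)\ge p^{k+a}+(p-1)r$, that is,
\[
 p^{k+1+a}-D_p(k+1,a)\le(p-1)\bigl(p^{k+a}-D_p(k,a)\bigr).
\]
This proves both the induction step and the monotonicity assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Put $a=v_p(m)$. For $k\ge2$, clearing denominators shows that
$mM_n\in\Net_k(S)$ exactly when $n-1\le D_\ell(k,v_\ell(m))$ for every
prime $\ell$ that is not invertible in $S$. For all large $k$ and all primes
$\ell>p$,
\[
 D_\ell(k,v_\ell(m))\ge\ell^k-(\ell-1)^k\ge(p+1)^k-p^k\ge p^{k+a}.
\]
Hence only the condition at $p$ matters for large $k$.

Put $k_0=\lceil\log_pn\rceil-a$. For large $n$, \eqref{eq:main} shows that
$k_0-1$ layers do not suffice and that $k_0+1$ layers do. The extra layer is
needed exactly when $D_p(k_0,a)+1<n\le p^{k_0+a}$. For a given $k_0$, the
number of such $n$ lies between $(p-1)^{k_0}-1$ and $p^a(p-1)^{k_0}-1$.
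Summing over $k_0\le\log_pX+O(1)$ gives the stated counts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multipliers}]
The description of the prime divisors is the case $a=0$ of
\eqref{eq:main}. For fixed $k$ they are the primes up to
$(1+o(1))(d/k)^{1/(k-1)}$. If $v=v_p(E_{d,k})\ge1$, then
$d>D_p(k,v-1)\ge p^{v+k-2}$. Thus $p^v<d$, and $v\ge2$ forces $p<d^{1/k}$.
Repeated prime factors therefore contribute $O(d^{1/k}\log d)$ to
$\log E_{d,k}$. The prime number theorem gives the asymptotic formula.
The listed values follow from $6\le D_2(2,1)\le7$,
$D_2(2,2)\ge12$, $D_3(2,1)\ge15$, and $D_5(2,1)\ge45$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} determines the prime divisors of every $E_{d,k}$, and
determines each exponent outside the intervals between the two bounds.
It falls short of a formula for $E_{d,k}$ in all dimensions. The intervals
are relatively short at large depth, but for two layers the ratio of
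their endpoints grows linearly with $p$. The first case left undecided here is
$E_7\in\{6,12\}$. At odd primes it is whether $9\mid E_d$ for
$16\le d\le23$. By the monotonicity assertion, attaining the upper bound
in \eqref{eq:main} with two layers would attain it at every larger depth for
the same $p$ and $a$.

The dilation identity is constructive, while Theorem~\ref{thm:generation}
is proved by contradiction. Our argument therefore gives no bound on the
widths or weights of the networks whose existence it establishes.

\end{document}
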